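# Fusing Arbitrary Estimators of the Central Subspace in Regressions With Normal Predictors

Claude

*Autonomous unpublished manuscript*

Estimators of the central subspace depend on choices, such as the number and placement of slices, for which there is no natural validation criterion. Suppose that the $p$ predictors are normal and that the structural dimension $d$ is known. We show that estimating the central subspace with squared error $\epsilon$ is equivalent to testing, at level $\exp(-p/\epsilon)$, whether all $d$ sufficient predictors are needed. No smoothness or coverage condition is imposed, but procedures must keep their performance when the sufficient predictors are slightly blurred by noise. The equivalence holds up to constants when $d=1$. When $d>1$, the constants depend on $d$ and a logarithmic term is added to $p$. In the same sense, any $\exp(cp/\epsilon)$ estimators can be fused into one that matches the best of them, using twice as many observations. The order of this exponent is sharp. As an application, suppose that some unknown scheme with $h$ slices gives signal strength $\lambda$. Then the minimax sample size has order $\{p/\epsilon+h\log(e/\lambda)\}/\lambda$ for small $\epsilon$ and $\lambda$, provided that $2d+2\le h\le p/(\epsilon\sqrt\lambda)$ and that either $d=1$ or $p\ge\log(1/\lambda)$. The fused estimator is not computationally efficient.

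KEY WORDS: Adaptive estimation; Dimension test; Minimax rate; Sliced inverse regression; Sufficient dimension reduction.

## 1. INTRODUCTION

Sufficient dimension reduction (SDR) seeks a few linear combinations of a predictor $X\in\mathbb R^p$ that carry all of its information about a response $Y$. The smallest subspace that provides such combinations is the central subspace. Its estimators include sliced inverse regression (SIR; Li 1991), sliced average variance estimation (SAVE; Cook and Weisberg 1991), the inverse regression estimator (Cook and Ni 2005), and directional regression (Li and Wang 2007). Each responds to different features of the regression, and each requires a partition of the range of $Y$ into slices.

The effect of the number of slices was studied by Hsing and Carroll (1992), Zhu and Ng (1995), and Li and Zhu (2007). Zhu, Zhu, and Feng (2010) and Zhang, Yu, and Wu (2018) reduced the dependence on slicing by averaging, and Ye and Weiss (2003) used the bootstrap to choose among methods. Cook and Zhang (2014) proposed to fuse several slicing schemes instead of selecting one. For fixed $p$ and a fixed list of schemes, their estimator FIRE is asymptotically at least as efficient as the inverse regression estimator based on any member of the list. They also pointed out the obstacle to a general theory: SDR has no predictive goal, so the usual ways of combining forecasts do not apply.

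Minimax rates for growing $p$ were obtained by Lin et al. (2021), Tan, Shi, and Yu (2020), and Huang, Tian, and Lin (2023). These results assume a given slicing scheme, or a stability condition under which quantile slicing works. For normal predictors, Damian et al. (2024) and Damian, Lee, and Bruna (2025) determined how the required sample size grows with $p$ when the link is held fixed. These results do not say whether one can match the best of many methods when the link is arbitrary and the signal may be weak.

In this article we answer that question for normal predictors. The main result reduces estimation in $p$ dimensions to a testing problem that involves only $Y$ and the $d$ sufficient predictors. Every estimator with error $\epsilon$ yields a test of level $\exp(-cp/\epsilon)$, and such a test can be turned back into an estimator. Both conversions work link by link. They require a tolerance to blurring, defined in Section 2, and the second loses a factor $d$ and a logarithmic term when $d>1$. Tests, unlike estimators of a subspace, are easily combined by Bonferroni's inequality. We can therefore fuse estimators of any kind, and we can determine the cost of not knowing where to slice.

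Building estimators from tests goes back to Le Cam (1973); see also Birgé (2006). Their tests compare neighborhoods of competing distributions, so the entropy of the nuisance parameter enters the bound. Here only the hypothesis of a redundant predictor is tested. Testing at very small levels has been studied for discrete distributions by Diakonikolas et al. (2021). Our construction borrows the Gaussian rotation of Pisier (1986), the semigroup solution of Stein's equation (Barbour 1990), the Lipschitz property of smoothed indicators on the probit scale (Bakry and Ledoux 1996), and data splitting by added noise (Rasines and Young 2023).

Section 2 defines the fused estimator. Section 3 gives the equivalence and the fusing theorem, Section 4 treats slicing, and Section 5 discusses limitations. All proofs are in the Appendix.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The standard normal law on $\mathbb R^n$ is $\gamma$, the standard normal distribution function is $\Phi$, and $\log_+t=\max(\log t,0)$. Positive constants $c$ and $C$ may change from line to line.

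## 2. METHODOLOGY AND ESTIMATION

### 2.1 Links, Estimators, and Tests

Assume that $X\sim N(\mu,\Sigma)$ with $\Sigma>0$, and that $Y$ is independent of $X$ given $U=\beta^T(X-\mu)$. Here $\beta\in\mathbb R^{p\times d}$, $\beta^T\Sigma\beta=I_d$, and $p\ge2d$. We call the joint law $P$ of $(U,Y)$ the *link*. Its only restriction is that $U\sim N(0,I_d)$. The target is $\mathcal S=\operatorname{span}(\beta)$, which is the central subspace when no direction of $U$ is redundant.

The loss $L(\hat{\mathcal S})$ of a $d$-dimensional estimate is the squared sine of the largest principal angle between $\Sigma^{1/2}\hat{\mathcal S}$ and $\Sigma^{1/2}\mathcal S$. An estimator has *accuracy* $(\epsilon,\delta)$ at $P$ if $\Pr(L>\epsilon)\le\delta$ for every $\beta$ when $\mu=0$ and $\Sigma=I_p$. The estimators to be fused may thus use knowledge of $\mu$ and $\Sigma$. The fused estimator will not.

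A *test* is a measurable set $R$ of pairs $(x,y)\in\mathbb R^{n\times d}\times\mathbb R^n$. Its *power* at $P$ is the probability that a random sample of size $n$ from $P$ falls in $R$. We say that $R$ has *exponent* $k$ if
$$
\gamma\{z:(x+za^T,y)\in R\}\le e^{-k} \tag{2.1}
$$
for all $y$, all unit vectors $a\in\mathbb R^d$, and all $x$ with $xa=0$. Such an $R$ is a conditional test, of level $e^{-k}$, of the hypothesis that the regression of $Y$ on $U$ has dimension less than $d$. When $d=1$ it is a test of independence between two scalars. The dimension $p$ plays no role in this problem.

For a $d\times d$ matrix $D$ with $\|D\|\le1$, the *blurred link* $P_D$ is the law of
$$
\big(D^TU+(I_d-D^TD)^{1/2}\xi,\;Y\big),
$$
where $\xi$ is an independent standard normal vector. For $0<\rho<1$, let $\mathcal N_\rho(P)$ consist of the links $P_D$ for which all singular values of $D$ lie in $[\rho,1]$. We will ask procedures to work throughout $\mathcal N_\rho(P)$, where $\rho$ is fixed and may be close to one.

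This requirement is mild for moment methods. For any slicing scheme, blurring replaces $\operatorname{cov}\{E(U\mid\text{slice})\}$ and $I_d-\operatorname{cov}(U\mid\text{slice})$ by matrices of the form $D^T(\cdot)D$. The signals used by SIR and SAVE therefore change by bounded factors.

### 2.2 The Fused Estimator

Let $R_1,R_2,\ldots$ be tests with exponents $k_j$, and choose weights $\omega_j>0$ with $\sum_j\omega_j\le1$. Put
$$
\kappa_j=\max\{k_j-\log(1/\omega_j),0\},\qquad r=\rho^{1/3},\qquad s=(1-r^2)^{1/2}.
$$
The estimator is built in four steps.

*Step 1: Fuse the tests.* Let $q_j(x,y)=\Pr\{(rx+s\xi,y)\in R_j\}$, where $\xi$ is a standard normal $n\times d$ matrix. Define
$$
T(x,y)=\sup_j\,\max\Big[\sqrt{\kappa_j}+\min\{\Phi^{-1}(q_j(x,y)),0\},\;0\Big]. \tag{2.2}
$$
This is a Lipschitz function of $x$, and it is at least $\sqrt{\kappa_j}$ when $q_j\ge1/2$.

*Step 2: Standardize.* Split $2n$ observations into halves. Use the sample mean and covariance of the predictors in one half to standardize those in the other. Let $\mathbf X$ be the resulting $n\times p$ matrix, and let $\mathbf Y$ be its vector of responses.

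*Step 3: Compute direction vectors.* With $\mathbf G$ an independent standard normal $n\times p$ matrix, put
$$
\mathbf X'=r\mathbf X+s\mathbf G,\qquad \mathbf X''=s\mathbf X-r\mathbf G .
$$
For a unit vector $a\in\mathbb R^d$ and $\zeta\sim\gamma$, define
$$
v_a(x,y)=\int_0^1E\Big[\nabla T\big(x+\{(t-1)xa+\sqrt{1-t^2}\,\zeta\}a^T,\,y\big)\,a\Big]dt .
$$
Here $\nabla T\in\mathbb R^{n\times d}$ is the gradient in $x$, taken as zero where it does not exist. For a semiorthogonal $p\times d$ matrix $B$, let
$$
g(B,a)=E\{\mathbf X''^{\,T}v_a(\mathbf X'B,\mathbf Y)\mid\mathbf X,\mathbf Y\}\in\mathbb R^p. \tag{2.3}
$$
Like a slice mean, this is a weighted sum of predictor vectors. The weights are learned from one noisy copy of the data and applied to the other.

*Step 4: Fit a subspace.* Let $\mathcal B$ be a spectral-norm net of the semiorthogonal matrices, with radius $(1-r)/2$ and at most $\{6/(1-r)\}^{pd}$ elements. If $d>1$, let $\mathcal A_i$ be a $2^{-i}$-net of the unit sphere of $\mathbb R^d$ with at most $(3\cdot2^i)^d$ elements, $i=1,\ldots,n$. If $d=1$, use only $\mathcal A_1=\{-1,1\}$. Put $p_i=dp+(d-1)i$. The fused estimator $\hat{\mathcal S}_F$ is a $d$-dimensional subspace $\mathcal V$ that minimizes
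$$
\max_i\ \max_{B\in\mathcal B,\ a\in\mathcal A_i}\ p_i^{-1/2}\operatorname{dist}\{g(B,a),\mathcal V\}, \tag{2.4}
$$
transformed back to the original scale.

## 3. FINITE-SAMPLE PROPERTIES

### 3.1 Equivalence of Estimation and Testing

The first theorem shows that every accurate estimator contains a test of very small level.

**Theorem 1.** *Let $0<\rho<1$ and $0<\epsilon\le1/80$. For every estimator $\hat{\mathcal S}$ based on $n$ observations, there is a test $R$ with exponent*
$$
k=\frac{(p-d)\log(1/\rho)}{200\,\epsilon}
$$
*that has the following property. For every link $P$ and every $\delta$, if $\hat{\mathcal S}$ has accuracy $(\epsilon,\delta)$ at $P_{\rho I}$, then $R$ has power at least $1-4\delta$ at $P$.*

Blurring cannot be omitted here. If $Y=\operatorname{sign}(U)$, a separating hyperplane has loss of order $(p/n)^2$ up to logarithms. Yet a test with power $1/2$ has exponent at most $(n+1)\log2$.

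The second theorem is the converse.

**Theorem 2.** *Let $0<\rho,\delta<1$. There is a constant $C$, depending only on $\rho$ and $\delta$, such that the following holds for $n\ge Cp$. Suppose that $\kappa_j>0$ and that $R_j$ has power at least $1-\delta$ at every link in $\mathcal N_\rho(P)$. Then, for all $\mu$, $\Sigma$, and $\beta$, with probability at least $1-7\delta$,*
$$
L(\hat{\mathcal S}_F)\le C\,\frac{dp+(d-1)\log_+(n/\kappa_j)}{\kappa_j}. \tag{3.1}
$$

To read the two theorems together, take $d=1$ and any class of links. If $k$ is the largest exponent at which the class can be tested, then its minimax error has order $p/k$. This holds for $p/k$ small, up to blurring of the class, a doubling of the sample, and constant multiples of the failure probability. The same is true for fixed $d>1$ when $p\ge\log_+(n/k)$. The dimension $p$ and the target error $\epsilon$ thus affect the difficulty of estimation only through their ratio.

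### 3.2 Fusing Arbitrary Estimators

We can now convert each of several estimators into tests, fuse the tests, and convert back.

**Theorem 3.** *Let $\hat{\mathcal S}_1,\hat{\mathcal S}_2,\ldots$ be arbitrary estimators based on $n$ observations, with weights $\omega_j>0$ satisfying $\sum_j\omega_j\le1$. Let $0<\rho,\delta<1$. There are constants $c$ and $C$, depending only on $\rho$ and $\delta$, and a single estimator $\hat{\mathcal S}_F$ based on $2n$ observations, such that the following holds for $n\ge Cp$. Suppose that, for some $j$ and $\epsilon$, the estimator $\hat{\mathcal S}_j$ has accuracy $(\epsilon,\delta)$ throughout $\mathcal N_\rho(P)$, and that*
$$
\log(1/\omega_j)\le cp/\epsilon. \tag{3.2}
$$
*Then, for all $\mu$, $\Sigma$, and $\beta$, with probability at least $1-28\delta$,*
$$
L(\hat{\mathcal S}_F)\le C\epsilon\left\{d+\frac{d-1}{p}\log_+\frac{n\epsilon}{p}\right\}. \tag{3.3}
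$$

The fused estimator knows neither $j$ nor $\epsilon$. The list may mix SIR, SAVE, and directional regression under many slicing schemes, kernel methods with many bandwidths, and methods that are inconsistent at $P$.

With $M$ equally weighted estimators, (3.2) reads $\log M\le cp/\epsilon$. Within this range, $M$ does not enter the bound at all. Moreover, a fixed member of a countable list satisfies (3.2) as soon as its error is small enough. When $d=1$, a single estimator therefore attains the rate of every listed method that tolerates blurring, with no logarithmic penalty for adaptation.

Beyond the range in (3.2), fusing can fail completely.

**Proposition 1.** *Let $d=1$ and $0<\rho,\delta<1$. There is a constant $C$ such that, whenever $0<\epsilon<1$ and $\log M\ge Cp/\epsilon$, there are a sample size $n$, a list of $M$ estimators, and a finite set of links with these properties.*

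1. *For each link $P$ in the set, some listed estimator has accuracy $(\epsilon,\delta)$ throughout $\mathcal N_\rho(P)$.*
2. *No estimator based on $2n$ observations has accuracy $(10^{-3},1/8)$ at all links in the set.*

## 4. THE COST OF CHOOSING THE SLICES

A slicing scheme $\pi$ is a partition of the real line into $h_\pi$ intervals, which need not have equal probabilities. Its signal strength $\lambda_\pi$ is the smallest eigenvalue of $\operatorname{cov}\{E(U\mid\text{slice})\}$. This is the $d$th eigenvalue of the SIR kernel matrix.

To compete with all schemes, we fuse tests that scan over the possible slice boundaries. Such scans are related to the dynamic slicing of Jiang, Ye, and Liu (2015).

**Theorem 4.** *Let $0<\delta<1$. There are a constant $C$, depending only on $d$ and $\delta$, and an estimator based on $2n$ observations, with the following property. For all $\mu$, $\Sigma$, $\beta$, every link, and every scheme $\pi$ such that*
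$$
n\lambda_\pi\ge Ch_\pi\log(e/\lambda_\pi), \tag{4.1}
$$
*we have, with probability at least $1-\delta$,*
$$
L\le C\,\frac{p+(d-1)\log(1/\lambda_\pi)}{n\lambda_\pi}.
$$

The theorem needs no continuity or stability of the inverse mean, and no bound on the ratio of the eigenvalues. For comparison, the concentration lemma of Huang, Tian, and Lin (2023) assumes sliced stability and becomes informative when $n\lambda$ exceeds a multiple of $h^2\log(nh)$. Their work, unlike Theorem 4, covers sub-Gaussian predictors and tracks the dependence on $d$.

For the converse, let $\mathcal P(h,\lambda)$ be the class of links for which some scheme has $h_\pi\le h$ and $\lambda_\pi\ge\lambda$.

**Theorem 5.** *Let $h\ge2d+2$, $0<\lambda\le1/(2\pi d)$, and $0<\epsilon\le10^{-3}$. If an estimator based on $n$ observations has accuracy $(\epsilon,1/8)$ throughout $\mathcal P(h,\lambda)$, then*
$$
n\ge\frac c\lambda\left\{\frac p\epsilon+h\log\left(1+\sqrt{\frac{p}{\epsilon h\lambda}}\right)\right\},
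$$
*where $c$ depends only on $d$. This remains true if $Y$ is known to be uniform on $(0,1)$.*

If $h\le p/(\epsilon\sqrt\lambda)$, the logarithm is at least $\log(1+\lambda^{-1/4})$, and the two bounds match.

**Corollary 1.** *In addition to the conditions of Theorem 5, assume that $h\le p/(\epsilon\sqrt\lambda)$, and that either $d=1$ or $p\ge\log(1/\lambda)$. Then the smallest sample size that permits accuracy $(\epsilon,1/8)$ throughout $\mathcal P(h,\lambda)$ is, up to constants depending on $d$,*
$$
\frac1\lambda\left\{\frac p\epsilon+h\log\frac e\lambda\right\}.
$$
*One estimator attains this order without knowing $h$, $\lambda$, $\epsilon$, $\mu$, or $\Sigma$.*

In this range, ignorance of the number and placement of the slices costs only a constant factor when $h\log(e/\lambda)\le p/\epsilon$. For larger $h$, the cost of locating the slices dominates, and no method avoids it.

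## 5. DISCUSSION

For normal predictors, a dimension test at a very small level can take the place of the predictive criterion that SDR lacks. It gives a common scale on which to compare and combine methods. It also reduces minimax questions about the central subspace to testing questions in $d+1$ variables.

The results have several limitations. Normality is used in both directions of the equivalence, and $d$ is taken as known. The bounds hold up to constants, so they do not replace the exact asymptotic variance comparison available for FIRE. We do not know whether the factor $d$ and the logarithmic term in (3.1) are necessary. We have also not matched Theorem 5 for all $h>p/(\epsilon\sqrt\lambda)$.

Finally, the estimator searches a net of exponential size and is not offered as a practical algorithm. The low-degree lower bounds of Damian, Lee, and Bruna (2025) suggest that no efficient procedure can satisfy Theorem 2 for all links. Efficient versions for particular lists of methods remain to be studied.

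## APPENDIX: PROOFS

### A.1 Proof of Theorem 1

Put $\sigma=(1-\rho^2)^{1/2}$. Given $(x,y)$, generate
$$
\mathbf X=(\rho x+\sigma\xi)\beta^T+\mathbf G(I_p-\beta\beta^T),
$$
where $\beta$ is a uniformly distributed semiorthogonal matrix, $\xi$ and $\mathbf G$ are standard normal matrices, and the three are independent. Let $m(x,y)$ be the probability that $\hat{\mathcal S}(\mathbf X,y)$ has loss at most $\epsilon$ for this $\beta$. Define $R=\{m\ge3/4\}$.

If $(x,y)$ is a sample from $P$, then, given $\beta$, the pair $(\mathbf X,y)$ is a sample from the regression with link $P_{\rho I}$. Hence $E(1-m)\le\delta$, and Markov's inequality gives power at least $1-4\delta$.

It remains to verify (2.1). Since $m(xO,y)=m(x,y)$ for orthogonal $O$, we may take $a$ to be the first coordinate vector. Fix $y$ and the other columns of $x$. Let $A$ be the resulting section of $R$, and suppose that $\gamma(A)=e^{-\kappa}>0$. Draw the first column $x_1$ from $\gamma(\cdot\mid A)$. The estimator then has loss at most $\epsilon$ with probability at least $3/4$. We show that this forces $\kappa$ to be large.

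Let $f$ be the density of $\rho x_1+\sigma\xi_1$ with respect to $\gamma$, and let $J=\int|\nabla f|^2/f\,d\gamma$. The function $f$ is obtained by running the Ornstein–Uhlenbeck semigroup from $1_A/\gamma(A)$ for time $\log(1/\rho)$. Along this semigroup, relative entropy has derivative equal to minus the relative Fisher information, and that information is nonincreasing (Bakry, Gentil, and Ledoux 2014, chap. 5). The initial entropy is $\kappa$, so
$$
J\log(1/\rho)\le\kappa. \tag{A.1}
$$

Condition on columns $2,\ldots,d$ of $\beta$ and $\xi$. The first column $\beta_1$ is uniform on the unit sphere of a space of dimension $N+1$, where $N=p-d$. The part $\mathbf Z$ of $\mathbf X$ in that space has density $f(\mathbf Z\beta_1)$ with respect to the standard normal law. The estimate $\hat{\mathcal S}$ meets that space in at least a line. Choose a unit vector $\hat b$ in the intersection. When the loss is at most $\epsilon$, we have $\min_\pm|\hat b\pm\beta_1|^2\le2\epsilon$.

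Put $\eta^2=20\epsilon/N$. We may represent $\beta_1$ as an independent uniform rotation of
$$
b_\tau=\big(\sqrt{1-N\eta^2},\ \eta\tau_1,\ldots,\eta\tau_N\big)^T,
$$
with $\tau$ uniform on $\{-1,1\}^N$. Condition on the rotation as well, and work in these coordinates.

If $\tau$ and $\tau'$ differ in one coordinate, then $b_\tau^Tb_{\tau'}=1-2\eta^2$. Expand $\sqrt f=\sum_lf_l$ into its Hermite components of degree $l$, with norms taken in $L^2(\gamma)$. Then $\sum_l\|f_l\|^2=1$ and $\sum_ll\|f_l\|^2=J/4$. The Hellinger affinity between the two laws of $\mathbf Z$ is
$$
\sum_l(1-2\eta^2)^l\|f_l\|^2\ge1-\eta^2J/2 .
$$
Their total variation distance is therefore at most $\eta\sqrt J$. By Assouad's argument (Tsybakov 2009, chap. 2), any estimate of $\tau$ has an expected fraction of errors of at least $(1-\eta\sqrt J)/2$.

Orient $\hat b$ so that its first coordinate is nonnegative, and estimate $\tau$ by the signs of its other coordinates. The first coordinate of $b_\tau$ is at least $\sqrt3/2$. When the loss is at most $\epsilon$, it follows that $|\hat b-b_\tau|^2\le2\epsilon$, so there are at most $2\epsilon/\eta^2=N/10$ errors. Averaging over the conditioning,
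$$
\frac{1-\eta\sqrt J}2\le\frac34\cdot\frac1{10}+\frac14 .
$$
Thus $\eta\sqrt J\ge7/20$, and $J\ge N/(200\epsilon)$. Now apply (A.1). $\square$

### A.2 Proof of Theorem 2

Put $\ell=r/s$. For a unit vector $a$, let
$$
\bar T_a(x,y)=\int T\{x(I_d-aa^T)+za^T,y\}\,d\gamma(z).
$$

**Lemma 1.** *The function $T$ is finite and $\ell$-Lipschitz in $x$ for the Frobenius norm, and $\bar T_a\le3$ everywhere. In particular, $|v_a|\le\ell$.*

*Proof.* Apply the Neyman–Pearson lemma to two normal laws with means $rx$ and $rx'$ and covariance $s^2I$. It gives
$$
\Phi^{-1}(q_j(x',y))\le\Phi^{-1}(q_j(x,y))+\ell\|x-x'\|_F .
$$
Each term in (2.2) is therefore $\ell$-Lipschitz.

Fix $y$ and $x(I_d-aa^T)$, and let $xa\sim\gamma$. By (2.1), $Eq_j\le e^{-k_j}$. We use the bound $\Phi(-t)\ge8^{-1/2}e^{-t^2}$ for $t\ge0$, which follows from $(t+u)^2\le2t^2+2u^2$. If $T>t\ge0$, then some $j$ has $\sqrt{\kappa_j}>t$ and
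$$
q_j>\Phi(t-\sqrt{\kappa_j})\ge8^{-1/2}e^{t^2-\kappa_j}.
$$
Markov's inequality and a union bound give $\Pr(T>t)\le\sqrt8\,e^{-t^2}\sum_j\omega_j$. Hence $\bar T_a\le\sqrt{2\pi}<3$. A supremum of $\ell$-Lipschitz functions that is finite at one point is finite and $\ell$-Lipschitz everywhere. $\square$

**Lemma 2.** *For all $B$, $a$, and all data,*
$$
(Ba)^Tg(B,a)=\ell^{-1}E\{T(\mathbf X'B,\mathbf Y)-\bar T_a(\mathbf X'B,\mathbf Y)\mid\mathbf X,\mathbf Y\}.
$$

*Proof.* Condition on the data and on $x_0=\mathbf X'B(I_d-aa^T)$. The vector $\xi=\mathbf GBa$ still has law $\gamma$. Put $u=\mathbf XBa$ and
$$
f(z)=T(x_0+za^T,\mathbf Y),\qquad\psi(w)=Ef(wu+\sqrt{1-w^2}\,\xi).
$$
Then $\mathbf X'Ba=ru+s\xi$ and $\mathbf X''Ba=su-r\xi$.

The integrand defining $v_a$ evaluates $\nabla f$ at $tru+e$, where $e=ts\xi+\sqrt{1-t^2}\,\zeta$. This vector $e$ is centered normal with covariance $(1-t^2r^2)I_n$, and $E(\xi\mid e)=tse/(1-t^2r^2)$. Consequently,
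$$
E\{(su-r\xi)^T\nabla f(tru+e)\}
=sE\left\{\Big(u-\frac{tr\,e}{1-t^2r^2}\Big)^T\nabla f(tru+e)\right\}=s\psi'(tr).
$$
Integration over $0<t<1$ gives $(s/r)\{\psi(r)-\psi(0)\}$. Averaging over $x_0$ proves the lemma. $\square$

We now prove the theorem. Constants depend only on $\rho$ and $\delta$, and we write $\kappa=\kappa_j$.

*Standardization.* We use the fact that the singular values of a standard normal $n\times p$ matrix lie within $C(\sqrt p+t)$ of $\sqrt n$ with probability at least $1-2e^{-t^2}$ (Vershynin 2018, Theorem 4.6.1). Let $\mu$, $\Sigma$, $\beta$, and $\mathcal S$ now refer to the standardized predictor. With probability at least $1-\delta$,
$$
|\mu|\le\eta,\qquad\|\Sigma-I_p\|\le\eta,\qquad\eta=C\sqrt{p/n}.
$$
Condition on a standardizing sample for which this holds. By increasing the constant in $n\ge Cp$, we can make $\eta$ as small as needed.

The loss is affine invariant, and for $\eta\le1/2$ it is at most $3\sin^2\theta$. Here $\theta$ is the largest Euclidean angle between $\mathcal S$ and the minimizer of (2.4). Outside a further event of probability $\delta$,
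$$
\|\mathbf X-\mathbf 1\mu^T\|\le C\sqrt n,\qquad\text{and hence}\qquad|g(B,a)|\le C_1\sqrt n\ \text{ for all }B,a. \tag{A.2}
$$

*All direction vectors are close to $\mathcal S$.* Let $Q$ be the orthogonal projection onto $\mathcal S^\perp$, and let $\mathbf U=(\mathbf X-\mathbf 1\mu^T)\beta$. The rows of $(\mathbf X',\mathbf X'',\mathbf U)$ are jointly normal. The cross-covariance of $\mathbf X''Q$ with $\mathbf X'$ is $rsQ(\Sigma-I_p)$, and that with $\mathbf U$ is $sQ(\Sigma-I_p)\beta$. Both have norm at most $C\eta$.

The rows of $(\mathbf X',\mathbf U)$ have covariance at least $cI$. Indeed, the linear combination with coefficients $(b,a)$ has variance $s^2|b|^2+|\Sigma^{1/2}(rb+\beta a)|^2$. Regressing $\mathbf X''Q$ on $(\mathbf X',\mathbf U)$ therefore gives
$$
\mathbf X''Q=\Xi+s\mathbf 1\mu^TQ+(\mathbf X'-r\mathbf 1\mu^T,\ \mathbf U)K,\qquad\|K\|\le C\eta .
$$
The rows of $\Xi$ are independent centered normal vectors with covariance at most $2I_p$. The response depends on the predictors only through $\mathbf U$, so $\Xi$ is independent of $(\mathbf X',\mathbf U,\mathbf Y)$.

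Under (A.2), the last two terms contribute at most $C\eta\sqrt n\le C\sqrt p$ to $|Qg(B,a)|$. For the first term, $v_a=v_a(\mathbf X'B,\mathbf Y)$ is independent of $\Xi$ and has norm at most $\ell$. Jensen's inequality gives
$$
E\exp\big\{|E(\Xi^Tv_a\mid\mathbf X,\mathbf Y)|^2/(8\ell^2)\big\}\le2^{p/2}.
$$
There are at most $\exp(Cp_i)$ pairs $(B,a)$ at level $i$, and $p_i\ge\max(p,i)$. By a union bound, outside another event of probability $\delta$,
$$
|Qg(B,a)|\le C_2\sqrt{p_i}\qquad\text{for all }i,\ B\in\mathcal B,\ a\in\mathcal A_i. \tag{A.3}
$$

*One matrix $B$ detects every direction.* Let $\beta_0=\beta(\beta^T\beta)^{-1/2}$, and fix $B\in\mathcal B$ with $\|B-\beta_0\|\le(1-r)/2$. Put
$$
\tilde B=B(B^T\Sigma B)^{-1/2},\qquad\tilde{\mathbf U}=(\mathbf X-\mathbf 1\mu^T)\tilde B .
$$
Then $(\tilde{\mathbf U},\mathbf Y)$ is a sample from $P_D$, where $D=\beta^T\Sigma\tilde B$. We have $\|D\|\le1$ and $\|D-I_d\|\le(1-r)/2+C\eta\le1-r$. Thus $P_{r^2D}\in\mathcal N_\rho(P)$, and
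$$
E\,q_j(r\tilde{\mathbf U}+s\mathbf GB,\mathbf Y)\ge1-\delta .
$$

By Markov's inequality, this $q_j$ is below $1/2$ with probability at most $2\delta$. A second application shows that, outside an event of probability $4\delta$, it is at least $1/2$ with conditional probability at least $1/2$ given the data. In that case
$$
E\{T(r\tilde{\mathbf U}+s\mathbf GB,\mathbf Y)\mid\mathbf X,\mathbf Y\}\ge\sqrt\kappa/2 .
$$
Under (A.2), $\|\mathbf XB-\tilde{\mathbf U}\|_F\le C\eta\sqrt{nd}\le C\sqrt{dp}$. Lemmas 1 and 2 now give, simultaneously for all unit vectors $a$,
$$
(Ba)^Tg(B,a)\ge\frac{\sqrt\kappa}{2\ell}-C\sqrt{dp}. \tag{A.4}
$$

*The angle.* Suppose that (A.2)–(A.4) hold. By (A.3), the criterion (2.4) is at most $C_2$ at $\mathcal S$, and hence also at its minimizer. Take principal vectors: a unit vector $u$ orthogonal to the minimizer and a unit vector $b\in\mathcal S$ with $(I_p-Q)u=b\sin\theta$. Every $g=g(B,a)$ at level $i$ then satisfies
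$$
|b^Tg|\sin\theta\le|u^Tg|+|Qg|\le2C_2\sqrt{p_i}. \tag{A.5}
$$

For the matrix $B$ fixed above, $\beta_0^TB$ is invertible. So there is a unit vector $a_*$ such that $(I_p-Q)Ba_*$ is a multiple of $b$, of length at most one.

We may assume that $\kappa$ exceeds a large constant, since (3.1) is trivial otherwise. If $d>1$, take the smallest $i\ge1$ with $2^{-i}C_1\sqrt n\le\sqrt\kappa/(4\ell)$, and take $a\in\mathcal A_i$ within $2^{-i}$ of $a_*$. If $d=1$, take $i=1$ and $a=a_*$. In both cases,
$$
p_i\le C\{dp+(d-1)\log_+(n/\kappa)\}.
$$
Writing $Ba=(I_p-Q)Ba_*+QBa_*+B(a-a_*)$, we obtain from (A.2)–(A.4)
$$
|b^Tg(B,a)|\ge\frac{\sqrt\kappa}{4\ell}-C\sqrt{p_i}.
$$
Either $\kappa\le Cp_i$, in which case (3.1) is trivial, or (A.5) gives $\sin^2\theta\le Cp_i/\kappa$. The excluded events have total probability at most $7\delta$. $\square$

### A.3 Proof of Theorem 3

For each $j$ and each integer $i\ge7$, apply Theorem 1 to $\hat{\mathcal S}_j$ with error $2^{-i}$ and blurring parameter $\sqrt\rho$. Since $p\ge2d$, the resulting test $R_{ji}$ has exponent $k_i=c_0p2^i$, where $c_0=\log(1/\rho)/800$. Give this test weight $\omega_j2^{-i}$, and form $\hat{\mathcal S}_F$ with parameter $\sqrt\rho$.

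The bound (3.3) is trivial unless $\epsilon$ is below a small constant. For such $\epsilon$, choose $i\ge7$ with $\epsilon\le2^{-i}<2\epsilon$. Then $i\log2\le k_i/4$. With $c=c_0/8$, condition (3.2) gives $\log(1/\omega_j)\le k_i/4$. Thus $\kappa_{ji}\ge k_i/2\ge c_0p/(4\epsilon)$.

Blurring a member of $\mathcal N_{\sqrt\rho}(P)$ by $\sqrt\rho\,I$ gives a member of $\mathcal N_\rho(P)$. Hence $R_{ji}$ has power at least $1-4\delta$ throughout $\mathcal N_{\sqrt\rho}(P)$, and Theorem 2 applies. $\square$

### A.4 Proof of Theorem 4

Given $y$ and a scheme $\pi$, let $H_\pi$ be the projection in $\mathbb R^n$ onto the span of the slice indicators. For integers $1\le h\le n$ and $t\ge1$, define
$$
R_{ht}=\Big\{(x,y):\max_{\pi:\,h_\pi\le h}\lambda_{\min}(x^TH_\pi x)\ge t\Big\}.
$$
For fixed $y$ there are at most $(en/h)^h$ such projections. Also, $\lambda_{\min}(x^TH_\pi x)\le|H_\pi xa|^2$ for every unit vector $a$, and $\Pr(\chi^2_h\ge t)\le2^{h/2}e^{-t/4}$. Therefore $R_{ht}$ has exponent $t/4-h-h\log(en/h)$. Fuse these tests with $\rho=1/2$ and weights $2^{-h-3}e^{-t/8}$. Then
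$$
\kappa_{ht}\ge t/8-6h\log(en/h). \tag{A.6}
$$

Fix a scheme satisfying (4.1), and write $h=h_\pi$ and $\lambda=\lambda_\pi$. Note that $\lambda\le1$. Consider any link in $\mathcal N_{1/2}(P)$. For that link let
$$
m=E(U\mid\text{slice}),\qquad\Lambda=Emm^T\ge(\lambda/4)I_d,\qquad f=\Lambda^{-1/2}m .
$$
Then $Eff^T=I_d$ and $EfU^T=\Lambda^{1/2}$. We claim that
$$
E(|f|^2|U|^2)\le C\log(e/\lambda).
$$
The event $|U|^2\le A\log(e/\lambda)$ contributes at most $dA\log(e/\lambda)$. On its complement, use $|f|^2\le4|m|^2/\lambda$, $E|m|^4\le E|U|^4$, and the Cauchy–Schwarz inequality. For a large constant $A$, the normal tail bound makes this contribution bounded.

Let $F$ be the $n\times d$ matrix of sample values of $f$. By Markov's inequality and (4.1), with probability at least $1-\delta/7$,
$$
\|F\|_F^2\le Cn,\qquad\|n^{-1}F^T\mathbf U-\Lambda^{1/2}\|\le\sqrt\lambda/4 .
$$
The columns of $F$ are constant within slices, so $FF^T\le\|F\|^2H_\pi$. It follows that $\lambda_{\min}(\mathbf U^TH_\pi\mathbf U)\ge c_1n\lambda$, where $c_1$ does not depend on the constant in (4.1). Thus $R_{ht}$ has power at least $1-\delta/7$ for $t=\lfloor c_1n\lambda\rfloor$.

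Finally, $\log(en/h)=\log(e/\lambda)+\log(n\lambda/h)$. If the constant in (4.1) is large enough, (A.6) gives $\kappa_{ht}\ge cn\lambda$. Theorem 2 completes the proof when $n\ge Cp$, and the bound is trivial otherwise. $\square$

### A.5 Proof of Theorem 5

We combine Theorem 1 with the second moment method for testing (Ingster and Suslina 2003). Divide $(0,1)$ into equal intervals $I_1,\ldots,I_d$. Consider links with density
$$
\phi_d(u)\Big\{1+\sum_{i=1}^da_i(y)\operatorname{sign}(u_i)\Big\},\qquad0<y<1,
$$
where $\phi_d$ is the standard normal density. Each $a_i$ is a step function supported on $I_i$, with $|a_i|\le1$ and $\int a_i=0$. Then $U$ is standard normal and $Y$ is uniform.

Slicing at the jumps of the $a_i$ gives the SIR matrix $(2/\pi)\operatorname{diag}(\int a_i^2)$. After blurring by $I/2$, the signal strength is at least $\lambda$ if every $\int a_i^2\ge2\pi\lambda$. For $i\ge2$, let $a_i$ equal $1$ and $-1$ on the two halves of $I_i$. This meets the requirement because $\lambda\le1/(2\pi d)$.

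Theorem 1 with $\rho=1/2$ supplies a test with exponent
$$
k=(p-d)\log2/(200\epsilon)>2\log4 .
$$
It has power at least $1/2$ at all such links that need at most $h$ slices.

Take the link with $a_1=0$ as the null. Under it, $U_1$ is independent of the other variables, so the test rejects with probability at most $e^{-k}$. The likelihood ratio of one observation is $1+a_1(y)\operatorname{sign}(u_1)$. Put any prior on the admissible $a_1$, and let $a_1'$ be an independent copy. The Cauchy–Schwarz inequality gives
$$
\frac14\le e^{-k}E\Big(1+\int a_1a_1'\Big)^n,
\qquad\text{so}\qquad
\frac k2\le\log E\exp\Big(n\int a_1a_1'\Big). \tag{A.7}
$$

First take $a_1=\pm\sqrt{2\pi d\lambda}$ on the two halves of $I_1$. Then (A.7) gives $k/2\le2\pi n\lambda$, which is the first term of the bound.

Next put $H=\lfloor(h-2d+1)/3\rfloor$ and $K=\lfloor1/(2\pi d\lambda)\rfloor$. Divide $I_1$ into $H$ groups of $K$ equal cells. In each group, independently choose a cell and a sign uniformly at random. Let $a_1$ equal that sign on the left half of the chosen cell, its negative on the right half, and zero elsewhere. Then $\int a_1^2=1/(dK)\ge2\pi\lambda$, and at most $3H+2d-1\le h$ slices are needed.

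With $\nu=n/(dHK)$, inequality (A.7) becomes
$$
\frac k2\le H\log\Big(1+\frac{\cosh\nu-1}K\Big)\le\frac HK(\cosh\nu-1). \tag{A.8}
$$
Since $\cosh\nu-1=2\sinh^2(\nu/2)$, we obtain
$$
n\ge2dHK\log\big\{1+\sqrt{kK/(4H)}\big\}.
$$
Up to constants depending on $d$, the quantities $H$, $K$, and $k$ equal $h$, $1/\lambda$, and $p/\epsilon$. This gives the second term. $\square$

### A.6 Proof of Proposition 1

Use the last construction with $d=H=1$ and $K=M$, and blur its $2M$ links by $1/2$. For the $j$th cell, let $a^{(j)}$ equal $1$ and $-1$ on its two halves and zero elsewhere. Let $\hat{\mathcal S}_j$ be spanned by $\sum_ia^{(j)}(Y_i)X_i$.

Suppose that cell $j$ carries the signal, and consider any link in the corresponding $\mathcal N_\rho$. The number $N_j$ of responses in the cell is binomial with mean $n/M$. Given the responses, the component of the sum along $\beta$ has mean of absolute value at least $cN_j$ and variance at most $N_j$. The orthogonal component has law $N(0,N_jI_{p-1})$. By Chebyshev's and Markov's inequalities, $\hat{\mathcal S}_j$ has accuracy $(\epsilon,\delta)$ for $n=\lceil C_3Mp/\epsilon\rceil$, with $C_3$ depending only on $\rho$ and $\delta$.

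Now suppose that an estimator based on $2n$ observations had accuracy $(10^{-3},1/8)$ at all these links. Then (A.8) would give $\cosh(2n/M)-1\ge M$, and hence $2n/M\ge\log M$. This is impossible when $\log M\ge Cp/\epsilon$ with $C$ large enough. $\square$
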